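# Common Support Recovery with Short Broadcast Pilots in FDD Multi-user Massive MIMO: A Two-Thirds Threshold under Unequal Path Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the joint sparsity model of Rao and Lau, a base station with $M$ antennas broadcasts $T$ pilot symbols to $K$ users. Each user has at most $s$ paths, and the base station first looks for the paths common to all users. The existing guarantee for this step needs $T>s$. We study how far $T$ can be reduced when $M$ is polynomial in $s$ and the supports are arbitrary, except that a non-common path reaches at most a fixed fraction $\gamma$ of the users. Suppose that users have at least two antennas and the transmit SNR is at least $M$. In the Rao–Lau model, where all paths have unit power, we construct a pilot shorter than $s^{2/3}$ that recovers the common support from polynomially many users. We then allow unknown powers in $[\omega,1]$, for any fixed $\gamma<\omega<1$. If $M\ge s^4$, the guaranteed number of common paths is between $1$ and $s/2$, and $T=\lceil s^\tau\rceil$ with $3/5\le\tau\le1$, the least sufficient number of users satisfies

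$$\log K=s^{\max\{1-3\tau/2,\,0\}+o(1)}.$$

The lower bound holds for every pilot matrix, estimator and SNR. It requires unequal powers, and the exact threshold for equal powers remains open.

## I. Introduction

A base station (BS) in frequency-division duplexing (FDD) mode learns its downlink channels by broadcasting pilots and collecting feedback. Rao and Lau [1] reduce this cost by using the scatterers that users share. In their model each user has at most $s$ angular paths, of which at least $s_c$ are common to all users. Their joint orthogonal matching pursuit (J-OMP) first identifies common paths by voting, and then completes each user's support. Related models appear in [2], [3].

The first stage of J-OMP fails with probability exponentially small in the number $K$ of users [1, Theorem 1 and Corollary 2]. This guarantee assumes a restricted isometry property (RIP) of order $s+1$, which forces the pilot length $T$ to exceed $s$. It is natural to ask whether many users can reveal the common paths through a much shorter pilot. Two difficulties arise.

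- **Pooling users whose private paths are arbitrary.** If the whole support is common, covariance methods work with $T<s$ [4]. In fact $T=O(\sqrt s\log M)$ and polynomially many users suffice [5]. If each user has an independent measurement matrix, $T<s$ is also possible, both for one support [6] and for several disjoint supports [7]. The model of [1] has private paths and a single broadcast matrix. The private paths can then imitate a common path in the pooled covariance unless $T$ is of order $s-s_c$ (Proposition 1).

- **Bounding all pilots and all statistics.** The covariance obstruction is a version of the known lower bounds for deterministic heavy-hitter sketches [8], [9]. It says nothing about higher moments of the feedback. The lower bound in [6] concerns independent Gaussian matrices and is polynomial. To our knowledge, no superpolynomial lower bound on $K$ was known for the present problem with an optimized pilot.

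In this paper we show that higher moments remove the covariance obstruction, and we find how far they can go when the path powers are not exactly known. In Section III we design a pilot and an estimator. In the unit-power model of [1], they need only polynomially many users at a pilot length below $s^{2/3}$. In Section IV we prove a converse for unequal powers. When the powers range over an interval, the two results give $\log K=s^{1+o(1)}/T^{3/2}$ for $s^{3/5}\le T\le s^{2/3}$, under the assumptions of Corollary 1. All results concern the common support, not the individual channels.

The construction uses hashing as in the count-min sketch [10], and a polynomial version of iterative thresholding [11]. The converse uses the general method of matching two priors by polynomial approximation [12], and an exchange argument from D-optimal design [13].

*Notations*: $[M]=\{1,\dots,M\}$, and $\log$ is the natural logarithm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For vectors, functions and signed measures, $\|\cdot\|_1$ is the total absolute mass. The *size* of a polynomial is the sum of the absolute values of its coefficients. Convolution is denoted by $*$.

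## II. System Model

### A. Multi-user Massive MIMO System

The BS has $M$ antennas, and each of the $K$ users has $N$ antennas. After the angular transformation and normalization of [1, Section III], the feedback of user $i$ is

$$Y_i=XH_i+N_i\in\mathbb C^{T\times N}.\tag{1}$$

The BS may choose any pilot matrix $X=[x_1,\dots,x_M]\in\mathbb C^{T\times M}$ with $\operatorname{tr}(X^HX)=M$. The noise entries are independent $\mathcal{CN}(0,\sigma^2)$ with $\sigma^2=M/(PT)$, where $P$ is the transmit SNR.

### B. Joint Channel Sparsity Model

Fix $0<\gamma<1$ and a set $\mathcal W\subseteq(0,1]$ of allowed path powers, with $1\in\mathcal W$.

**Definition 1 (Power Profile).** A profile is an array $w_{il}\in\mathcal W\cup\{0\}$, $i\in[K]$, $l\in[M]$. Its supports $\Omega_i=\{l:w_{il}>0\}$ and its common support $\Omega_c=\bigcap_i\Omega_i$ must satisfy

$$|\Omega_i|\le s,\qquad|\Omega_c|\ge s_c,\qquad|\{i:l\in\Omega_i\}|\le\gamma K\quad\text{for all }l\notin\Omega_c.$$

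Given the profile, all channel entries are independent, and those in row $l$ of $H_i$ are $\mathcal{CN}(0,w_{il})$.

The model analyzed in [1] is the case $\mathcal W=\{1\}$, with the same parameter $\gamma$.

### C. Common Support Recovery

**Problem 1 (Common Support Recovery at BS).** Choose $X$ and an estimator that recovers $\Omega_c$ from $Y_1,\dots,Y_K$, without knowing the profile.

As in [1, Theorem 1], one fixed pilot must work for every profile. Let $P_e^*(K)$ be the infimum, over pilots and estimators, of the worst-case error probability. We take $K\ge1/\gamma$, since otherwise no private path is allowed. Let $K^*$ be the least such $K$ with $P_e^*(K)\le1/4$.

Throughout, $s\to\infty$, $T=\lceil s^\tau\rceil$ and $M>s$. The quantities $N,\gamma,\tau,\mathcal W$ and the exponents in the theorems are fixed. Implied constants may depend on them, and all statements are for sufficiently large $s$.

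> **Challenge 1:** Recover $\Omega_c$ with $T\ll s$, although the pooled covariance does not determine it.

## III. Pilot and Recovery Algorithm Design

In this section we assume

$$N\ge2,\quad P\ge M,\quad M\le s^a,\quad\tfrac35\le\tau\le1,\quad\mathcal W\subseteq[\omega,1]\text{ with }\omega>\gamma,\tag{2}$$

where $a>1$ and $\omega$ are fixed. The condition $P\ge M$ is also implied by the hypotheses of [1, Theorem 1].

### A. Design of the Pilot Training Matrix

We hash the paths into nearly $T$ buckets and give each bucket its own pilot slots. Every path also sends a signature in a shared block of about $T/2$ slots. Correlating a bucket with the shared block isolates the signatures of the paths in that bucket.

A typical bucket holds about $s/T$ paths, and signatures have coherence about $T^{-1/2}$. The worst-case interference within a bucket is therefore about $s/T^{3/2}$, which explains the exponent $2/3$. Overloaded buckets can be recognized by their energy.

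Set

$$D=\lceil4\log_2M\rceil,\quad J=\lceil\log^6s\rceil,\quad B=2\Big\lfloor\frac{T}{4DJ}\Big\rfloor,\quad W=\frac{30s}B,\quad k=\Big\lceil\frac{3W}\omega\Big\rceil,$$

and $T_0=\lceil T/2\rceil$.

**Lemma 1 (Signatures and Hash Functions).** There exist unit vectors $c_l\in\mathbb R^{T_0}$, unit vectors $d_l\in\mathbb R^J$ with first entry $J^{-1/2}$, and maps $h_1,\dots,h_D:[M]\to[B]$ with the following properties. Write $C=[c_1,\dots,c_M]$ and $E=C^TC-I$.

1. All entries of $E$ are $O(\sqrt{\log s/T})$. Every submatrix of $E$ with at most $k$ rows and $k$ columns has norm at most $\delta$, where $\delta=O(\sqrt{k\log s/T})$.
2. $|d_l^Td_{l'}|\le1/\log^2s$ for $l\ne l'$.
3. For any sets $I_1,\dots,I_D\subseteq[B]$ of size at most $B/2$, fewer than $2B$ indices $l$ satisfy $h_r(l)\in I_r$ for all $r$.

*Proof:* See Appendix A.

With $e_b$ the standard basis of $\mathbb R^B$, define

$$x_l=(D+1)^{-1/2}\big[\,c_l;\ e_{h_1(l)}\otimes d_l;\ \dots;\ e_{h_D(l)}\otimes d_l\,\big],\tag{3}$$

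padded with zeros to length $T$. These columns have unit norm. The $J$ slots indexed by $(r,b)\in[D]\times[B]$ form *bucket* $(r,b)$.

### B. Proposed Recovery Algorithm

We use the binomial polynomial

$$\psi_n(p)=\sum_{i=0}^n\binom{2n+1}ip^i(1-p)^{2n+1-i}.$$

It maps $[0,1]$ into $[0,1]$. By Hoeffding's inequality,

$$\psi_n\ge1-e^{-n/4}\text{ on }[0,\tfrac14],\qquad\psi_n\le e^{-n/4}\text{ on }[\tfrac34,1].\tag{4}$$

The next two lemmas decode one bucket in expectation, from a single observation.

**Lemma 2 (Polynomial Decoder).** There are real polynomials $G_l$, $l\in[M]$, of degree at most $\Delta$ and size $s^{O(\Delta)}$, such that

$$|G_l(Cz)-z_l|\le M^{-2}$$

for every $z\in(\mathcal W\cup\{0\})^M$ with at most $k$ nonzero entries. One can take

- (a) $\Delta=(1+s/T^{3/2})(\log s)^{O(1)}$ in general;
- (b) $\Delta=O(1)$ if $\mathcal W=\{1\}$ and $\tau\ge\frac23-\frac1{400a}$.

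*Proof:* See Appendix B.

Fix an integer $n\ge\Delta$, with $n=O(\Delta\log s)$, such that

$$e^{-n/4}\max\{1,|G_l(y)|\}\le M^{-2}\quad\text{for all $l$ and all }\|y\|_\infty\le s.\tag{5}$$

**Lemma 3 (Bucket Statistic).** There are real functions $\widehat G_l$ with the following property. Let $(U,V)\in\mathbb C\times\mathbb C^{T_0}$ be jointly circular Gaussian, with all entry variances at most $2s$. If $\mathbb E|U|^2=\lambda>0$ and $y=\mathbb E[V\bar U]$ is real, then

$$\mathbb E\,\widehat G_l(U,V)=\psi_n\Big(\frac\lambda{\lambda+W}\Big)G_l(y),\qquad\mathbb E\,\widehat G_l(U,V)^2\le s^{O(\Delta)}.$$

*Proof:* See Appendix C.

*Algorithm 1 (Common Support Recovery).* Multiply the feedback by $\sqrt{D+1}$, and perform Steps 1–3 for each user.

- **Step 1** (*Bucket Selection*): For each $l$, select the bucket of least energy at antenna 1 among $(r,h_r(l))$, $r\in[D]$.
- **Step 2** (*Power Estimation*): At antenna 2, let $V$ consist of the first $T_0$ samples. Let $U$ be $\sqrt J$ times the first sample of the bucket selected for $l$. Set $\hat w_l=\widehat G_l(U,V)$.
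- **Step 3** (*Interference Cancellation*): For each $j\in[M]$, compute $f_j=|c_j^TV|^2-\sum_{l\ne j}E_{jl}^2\hat w_l$.
- **Step 4** (*Averaging*): Clip each $f_j$ to $[-\Lambda,\Lambda]$, with $\Lambda=s^{O(\Delta)}$ as in Appendix D. Output the indices whose average over the users exceeds $(\omega+\gamma)/2$.

### C. Analysis of the Support Recovery Probability

**Theorem 1 (Achievability).** Assume (2). For every $K$ and every profile, the pilot (3) and Algorithm 1 satisfy

$$\Pr(\widehat\Omega_c\ne\Omega_c)\le M\exp(-Ke^{-\mathcal E}),$$

where

- (a) $\mathcal E=(1+s/T^{3/2})(\log s)^{O(1)}$ in general;
- (b) $\mathcal E=O(\log s)$ if $\mathcal W=\{1\}$ and $\tau\ge\frac23-\frac1{400a}$.

*Proof:* See Appendix D.

**Remark 1 (Interpretation of Theorem 1).** Part (b) applies to the model of [1]. It reduces the pilot length for common support identification from more than $s$ to $\lceil s^{2/3-1/(400a)}\rceil$, with polynomially many users. The error still decays exponentially in $K$. For unequal powers, part (a) needs quasi-polynomially many users at $T=\lceil s^{2/3}\rceil$.

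## IV. Limits on the Pilot Length and the Number of Users

> **Challenge 2:** Bound the number of users from below, for every pilot and every use of the feedback.

### A. Recovery from the Pooled Covariance

The following adaptation of the obstruction in [8], [9] shows why Algorithm 1 needs higher moments.

**Proposition 1 (Covariance Obstruction).** Let $\mathcal W=\{1\}$, $s_c\ge1$, $3T\le s-s_c$ and $M\ge s_c+1+\lceil17/\gamma^2\rceil T^2$. For every $X$, there are two distributions on supports of size at most $s$ that give the same $\mathbb E[Y_iY_i^H]$. Under each of them, $s_c$ indices are always present and every other index has probability at most $\gamma/2$. The two sets of $s_c$ indices differ.

*Proof:* See Appendix E.

### B. Recovery by Arbitrary Estimators

**Theorem 2 (Converse).** Let $N\ge1$, $M\ge s^4$, $1\le s_c\le s/2$ and $\frac12<\tau<\frac23$. Suppose $\mathcal W$ contains $q$ distinct values, and fix

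$$0<c<1-\frac{3\tau}2-\frac1q.$$

Then, for every SNR and every $K\ge1/\gamma$,

$$P_e^*(K)\ge\tfrac13\exp\big(-Ke^{-s^c}\big).$$

The same bound holds for every shorter pilot.

*Proof:* See Appendix F.

**Corollary 1 (Number of Users w.r.t. $T$).** Let $\mathcal W=[\omega,1]$ with $\gamma<\omega<1$. Let $N\ge2$, $P\ge M$, $s^4\le M\le s^a$ and $1\le s_c\le s/2$. For $\frac35\le\tau\le1$,

$$\log K^*=s^{\max\{1-3\tau/2,\,0\}+o(1)}.$$

*Proof:* Theorem 1(a) gives the upper bound. For $\tau<2/3$, Theorem 2 gives $K^*\ge e^{s^c}\log(4/3)$, and $q$ may be any fixed integer. For $\tau\ge2/3$, use $K^*\ge2$. ∎

**Remark 2 (Interpretation of Corollary 1).** Any fixed uncertainty in the powers, however small, makes $s^{2/3}$ the threshold. At this length, quasi-polynomially many users suffice. At any smaller exponent, $\exp(s^{\Omega(1)})$ users are necessary. For $3/5\le\tau<2/3$, the theorems also show that the best error exponent in $K$ is $\exp(-s^{1-3\tau/2+o(1)})$.

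The hard profiles have $|\Omega_c|=s_c$. Hence the converse also covers the weaker goal in [1] of finding any $s_c$ common indices.

**Remark 3 (Equal Powers).** Theorem 2 gives no bound when $\mathcal W=\{1\}$. Some assumption on the powers is necessary, since Theorem 1(b) shows that the formula of Corollary 1 is false in that case.

## V. Conclusion

Under (2), the common support in the model of [1] can be identified from polynomially many users with a pilot shorter than $s^{2/3}$. When the powers range over an interval, Corollary 1 shows that the exponent $2/3$ is optimal and gives the number of users needed for $3/5\le\tau<2/3$. The results are asymptotic, and the construction is not tuned for practical array sizes. We leave open the threshold for equal powers, achievability for $N=1$, and the exact tradeoff for $\tau<3/5$.

## Appendix

### A. Proof of Lemma 1

Take independent random signs for the unspecified entries of $\sqrt{T_0}\,c_l$ and $\sqrt J\,d_l$. Hoeffding's inequality and a union bound give the entrywise bounds in properties 1 and 2.

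With high probability, a normalized $T_0\times M$ random sign matrix has restricted isometry constant $O(\sqrt{k\log M/T_0})$ at order $2k$ [14]. This gives the submatrix bound.

Choose the $h_r(l)$ independently and uniformly. Property 3 fails with probability at most $2^{DB}M^{2B}2^{-2BD}\le M^{-2B}$. ∎

### B. Proof of Lemma 2

Let $\|v\|_{[k]}$ be the Euclidean norm of the $k$ largest entries of $v$ in absolute value. Let $\|e\|_*$ be the infimum of $\sum_i\|e_i\|_2$ over decompositions of $e$ into $k$-sparse vectors. Then

$$\|e\|_\infty\le\|e\|_*\le\|e\|_1,\qquad\|Ee\|_{[k]}\le\delta\|e\|_*.$$

Since $k=(s/T)(\log s)^{O(1)}$ and $\tau\ge3/5$,

$$\delta\le s^{-1/11},\qquad\delta\sqrt k\le\frac{s}{T^{3/2}}(\log s)^{O(1)},\qquad\delta^2\sqrt k\le(\log s)^{O(1)}.\tag{6}$$

On input $y$, start from $z^0=0$ and iterate

$$z^{t+1}=g_t(C^Ty-Ez^t),$$

where the polynomial $g_t$ acts entrywise. For $y=Cz$, its argument is $z+v^t$ with $v^t=E(z-z^t)$.

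Put $\varepsilon_t=\|z-z^t\|_*$, so that $\varepsilon_0\le\sqrt k$. Let $I$ be the union of the support of $z$ and the positions of the $k$ largest entries of $v^t$. Then

$$\|v^t_I\|_*\le2\delta\varepsilon_t,\qquad|v^t_l|\le\delta\varepsilon_t/\sqrt k\quad(l\notin I).\tag{7}$$

*Case (a).* Put $C_1=2(1+3/\omega)$ and $L_t=2+\delta(C_1\delta)^t\sqrt k$. There is a polynomial $\phi_t$ of degree $O(L_t\log s)$ with values in $[0,1]$ on $[-L_t,L_t]$, such that

$$\phi_t(u)\le M^{-5}\ \ (|u|\le\omega/3),\qquad\phi_t(u)\ge1-M^{-5}\ \ (2\omega/3\le|u|\le L_t).$$

To obtain it, take the piecewise linear function equal to $1/8$ and $7/8$ on these two regions. Jackson's theorem [15] approximates an $O(1)$-Lipschitz function on $[-L_t,L_t]$ to within $1/8$ in degree $O(L_t)$. Compose the approximation with $1-\psi_{n'}$, where $n'=O(\log s)$, and use (4).

Set $g_t(u)=u\phi_t(u)$. We prove by induction that

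$$\varepsilon_t\le(C_1\delta)^t\sqrt k+2M^{-3}.\tag{8}$$

Under (8), all arguments of $g_t$ lie in $[-L_t,L_t]$. Outside $I$ they have modulus at most $\omega/3$, so the error is at most $M^{-5}$. For $l\in I$, treating $|v^t_l|\le\omega/3$ and $|v^t_l|>\omega/3$ separately gives

$$|g_t(z_l+v^t_l)-z_l|\le(1+3/\omega)|v^t_l|+2M^{-5}.$$

Thus $\varepsilon_{t+1}\le C_1\delta\varepsilon_t+M^{-3}$ by (7), which proves (8).

After $O(1)$ rounds, $\varepsilon_t\le M^{-2}$. The degree of $z^t$ in $y$ is at most the product of the degrees of the polynomials used. By (6), only $L_0$ can exceed a power of $\log s$. This gives the stated $\Delta$.

*Case (b).* Take $g_0(u)=u^r$ with $r=\lceil11a\rceil\le12a$, and put $L=1+\delta\sqrt k$. Since $z_l^r=z_l$, (7) gives

$$\varepsilon_1\le2rL^{r-1}\delta\sqrt k+M\delta^r\le2rL^r+1.$$

The assumption on $\tau$ gives $L\le s^{3/(800a)+o(1)}$. Hence $L^r\le s^{0.045+o(1)}$, and $\|v^1\|_\infty\le\delta\varepsilon_1\le s^{-1/25}$.

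Take $g_1=1-\psi_{n'}$ with $n'=\lceil51a\rceil$. This polynomial equals $0$ at $0$ and $1$ at $1$, and is flat to order $n'$ at both points. Therefore $\|z^2-z\|_\infty=O(s^{-n'/25})\le M^{-2}$.

*Size.* In both cases, let $G_l$ be entry $l$ of the last iterate. Each $g_t$ has size $e^{O(\deg g_t)}$. In case (a) this holds because $g_t$ is bounded by $1$ on $[-1,1]$. The linear maps have absolute row sums $s^{O(1)}$. Composing $O(1)$ rounds gives size $s^{O(\Delta)}$. ∎

### C. Proof of Lemma 3

Write $V=(y/\lambda)U+Z$, where $Z$ is circular Gaussian and independent of $U$. For a monomial of degree $d$ with multi-index $\alpha$, circularity gives $\mathbb E[V^\alpha\mid U]=y^\alpha(U/\lambda)^d$.

The variable $|U|^2$ is exponential with mean $\lambda$. With $p=\lambda/(\lambda+W)$, a gamma integral gives

$$\mathbb E\Big[V^\alpha\bar U^d\,\frac{(|U|^2/W)^ie^{-|U|^2/W}}{(d+i)!}\Big]=y^\alpha p^i(1-p)^{d+1}.\tag{9}$$

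For $d\le\Delta\le n$, the ratio $\psi_n(p)/(1-p)^{d+1}$ is a polynomial of size at most $3^{2n+1}$. Combining (9) with its coefficients gives an unbiased estimator of $\psi_n(p)y^\alpha$.

Since $x^ie^{-x}\le i!$ for $x\ge0$, this estimator has modulus at most $3^{2n+1}|V^\alpha||U|^d$. By Hölder's inequality, its second moment is at most $3^{4n+2}(2d)!(2s)^{2d}=s^{O(\Delta)}$. Sum over the monomials of $G_l$ and take the real part. ∎

### D. Proof of Theorem 1

Fix a user with powers $w_l$. After scaling, the noise variance is $\sigma_1^2\le(D+1)/T$, so $J\sigma_1^2\le1$. For a bucket $(r,b)$, put

$$z_l=w_l\mathbf 1\{h_r(l)=b\},\qquad\lambda=J\sigma_1^2+\sum_lz_l.$$

The variable $U$ of this bucket satisfies $\mathbb E|U|^2=\lambda$ and $\mathbb E[V\bar U]=Cz$.

If $\lambda\le3W$, then $z$ is $k$-sparse and Lemma 2 applies. If $\lambda>3W$, then (4) and (5) apply. In either case, for every $l$ in the bucket,

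$$\Big|\mathbb E\widehat G_l(U,V)-\psi_n\Big(\frac\lambda{\lambda+W}\Big)w_l\Big|\le2M^{-2}.\tag{10}$$

At antenna 1, the bucket has covariance $\Xi=\sum_lz_ld_ld_l^T+\sigma_1^2I$, whose trace is $\lambda$. Gershgorin's theorem, applied to the weighted Gram matrix, gives

$$\|\Xi\|\le2+\lambda/\log^2s\le2(\lambda+W)/\log^2s.$$

The energy is a sum of independent exponential variables whose means are the eigenvalues of $\Xi$. By Bernstein's inequality, it lies within $(\lambda+W)/100$ of $\lambda$, except with probability $e^{-\Omega(\log^2s)}$.

Call a bucket *heavy* if $\lambda>W/10$. A heavy bucket has $\sum_lz_l>2s/B$, so there are fewer than $B/2$ heavy buckets for each $r$. By Lemma 1, fewer than $2B$ indices have all their buckets heavy.

For any other index, Step 1 selects a bucket with $\lambda\le W/8$, except with probability $De^{-\Omega(\log^2s)}$. The selection is independent of antenna 2. Thus (4), (5) and (10) give $|\mathbb E\hat w_l-w_l|\le4M^{-2}$. For the exceptional indices, (10) bounds this difference by $1+2M^{-2}$. Consequently

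$$\sum_l|\mathbb E\hat w_l-w_l|\le2B+1.$$

Since $\mathbb E|c_j^TV|^2=w_j+\sum_{l\ne j}E_{jl}^2w_l+\sigma_1^2$, we obtain, uniformly over profiles,

$$|\mathbb Ef_j-w_j|\le\sigma_1^2+O\Big(\frac{B\log s}T\Big)=o(1),\qquad\mathbb Ef_j^2\le s^{O(\Delta)}.$$

Clipping changes the mean by at most $\mathbb Ef_j^2/\Lambda$. Choose $\Lambda=s^{O(\Delta)}$ so that the total bias is at most $(\omega-\gamma)/4$.

The average of $w_{ij}$ over the users is at least $\omega$ for $j\in\Omega_c$, and at most $\gamma$ otherwise. Hoeffding's inequality and a union bound give error probability at most

$$M\exp\big(-K(\omega-\gamma)^2/(32\Lambda^2)\big).$$

Hence $\mathcal E=O(\Delta\log s)$, and Lemma 2 gives both cases. ∎

### E. Proof of Proposition 1

From here on, the auxiliary symbols of Section III are no longer in use. We write $A_l=x_lx_l^H$. The following exchange argument is standard [13].

**Lemma 4.** Let $\{v_l\}$ be a finite family in an $m$-dimensional real or complex Euclidean space. Let $\eta\ge0$ and $n>m$. Suppose a set $\mathcal U$ of $n$ indices maximizes the determinant of $Q=\eta I+\sum_{l\in\mathcal U}v_lv_l^H$, and the maximum is positive. Put $m'=m-\eta\operatorname{tr}Q^{-1}$. Then

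$$v_j^HQ^{-1}v_j\le m'/(n-m)\qquad(j\notin\mathcal U).$$

*Proof:* Write $t_l=v_l^HQ^{-1}v_l$. Since $\sum_{l\in\mathcal U}t_l=m'$, some $l\in\mathcal U$ has $t_l\le m'/n$. Replacing $l$ by $j$ multiplies the determinant by at least $(1+t_j)(1-t_l)$. Hence $t_j\le t_l/(1-t_l)\le m'/(n-m)$. ∎

Apply Lemma 4 to the $A_l$ in their real span, which has dimension at most $T^2$. Take $\eta=0$ and $n=\lceil17/\gamma^2\rceil T^2$. Choose distinct $j,j'\notin\mathcal U$, and set $\nu_l=\langle A_l,Q^{-1}(A_j-A_{j'})\rangle$ for $l\in\mathcal U$. Then

$$A_j+\sum_l\nu_l^-A_l=A_{j'}+\sum_l\nu_l^+A_l,\qquad\|\nu\|_2^2\le\frac{4T^2}{n-T^2}.$$

It follows that $\|\nu\|_\infty\le\gamma/2$ and $\|\nu\|_1\le3T$. Each of $\nu^-$ and $\nu^+$ is therefore a convex combination of indicators of sets of size at most $3T$. Add $j$ to the first random set and $j'$ to the second. Add the same $s_c-1$ further indices to both. ∎

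### F. Proof of Theorem 2

We construct two priors with different common supports and almost the same feedback distribution. The main step shows that deleting a path can be simulated by a small signed mixture of private supports.

The proof allows any $X$ and any $\sigma>0$. A shorter pilot can thus be padded with zero rows, so we take $T=\lceil s^\tau\rceil$.

#### 1) Parameters

Put $\epsilon=(1-3\tau/2-1/q-c)/3$ and

$$\rho=\frac{s^{1-\epsilon}}{T^{3/2}},\quad\theta=s^{-1/q},\quad R=\lfloor\rho\theta s^{-\epsilon}\rfloor,\quad R_1=\Big\lceil\frac6{2\tau-1}\Big\rceil R,\quad\beta=\frac{5\sqrt N\,RR_1T}s.$$

Then $R=\Theta(s^{c+\epsilon})$ and $\rho^2T/s\le s^{1-2\tau}$. Hence

$$\beta\le\theta s^{1-2\tau},\quad\beta^{R_1}\le s^{-6R},\quad\rho\beta=o(R),\quad RT=o(s),\quad R=o(T).\tag{11}$$

#### 2) Selection of private paths

Divide the users into $\lceil2/\gamma\rceil$ groups of size at most $\gamma K$. This is possible because $K\ge1/\gamma$. Each group in turn receives a *background* and a *pool*, chosen from the unused indices.

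The background $\mathcal B$ consists of $\lfloor s/4\rfloor$ indices given by Lemma 4 for the vectors $x_l$, with $\eta=\sigma^2$. Put $\Sigma_0=\sigma^2I+\sum_{l\in\mathcal B}A_l$. Give the Hermitian matrices the Euclidean norm $\|A\|_0=\|\Sigma_0^{-1/2}A\Sigma_0^{-1/2}\|_F$. Every remaining index satisfies

$$\|A_l\|_0=x_l^H\Sigma_0^{-1}x_l\le5T/s.\tag{12}$$

**Lemma 5 (Pool).** By using up $o(s^4)$ further indices, one can choose a pool $\mathcal U$ of size $n=2T^4$ with the following property. For every $i$ that is in $\mathcal U$ or is still unused, there is $\nu^i\in\mathbb R^{\mathcal U}$ with

$$\Big\|A_i-\sum_{l\in\mathcal U}\nu^i_lA_l\Big\|_0\le s^{-6R},\quad\|\nu^i\|_\infty\le\kappa,\quad\|\nu^i\|_2^2\le\kappa,\quad\|\nu^i\|_1\le7T,\tag{13}$$

where $\kappa=21/T^2$.

*Proof:* Apply Lemma 4 repeatedly to the unused $A_l$, with the norm $\|\cdot\|_0$, $m=T^2$ and $\eta=s^{-12R}$. This gives disjoint sets $\mathcal U_1,\mathcal U_2,\dots$ and operators $Q_1,Q_2,\dots$.

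Their log-determinants are nonincreasing and lie in $[m\log\eta,\ m\log(n+1)]$. Within $O(mR\log s)$ steps, we therefore find $r$ with $\log\det Q_{r+1}\ge\log\det Q_r-1$. This uses $O(T^6R\log s)=o(s^4)$ indices.

By Lemma 4, with $m'$ referring to $Q_r$,

$$\operatorname{tr}(Q_r^{-1}Q_{r+1})\le m-m'+\frac{nm'}{n-m}\le m+1.$$

The eigenvalues $x$ of $Q_r^{-1}Q_{r+1}$ thus satisfy $\sum(x-1-\log x)\le2$. Every term is nonnegative, so every eigenvalue is at least $e^{-3}$.

Take $\mathcal U=\mathcal U_{r+1}$ and $Q=Q_{r+1}$. For all indices $i$ in the statement,

$$\langle A_i,Q^{-1}A_i\rangle\le e^3m/(n-m)\le\kappa.$$

Set $\nu^i_l=\langle A_l,Q^{-1}A_i\rangle$. The residual in (13) is $\eta Q^{-1}A_i$, whose squared norm is at most $\eta\kappa$. Also $\|\nu^i\|_2^2\le\langle A_i,Q^{-1}A_i\rangle\le\kappa$. The Cauchy–Schwarz inequality gives the other two bounds. ∎

After all groups have been treated, choose unused indices $j\ne j'$ and a further unused set $\Omega_0$ of size $s_c-1$. Until the last step, fix one group. Put

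$$\mathcal J=\mathcal U\cup\{j,j'\},\qquad\Sigma_1=\Sigma_0+\sum_{l\in\Omega_0\cup\{j,j'\}}A_l.$$

#### 3) Gaussian smoothing

Let $p_\Sigma$ be the law of a $T\times N$ matrix with independent $\mathcal{CN}(0,\Sigma)$ columns. Then $p_\Sigma*p_{\Sigma'}=p_{\Sigma+\Sigma'}$.

Let $\partial_A$ denote differentiation of the covariance in direction $A$. By the heat equation, it acts on the density as a differential operator with constant coefficients. It is linear in $A$ and can be moved between the factors of a convolution. The variance of the Gaussian score gives

$$\|\partial_Ap_\Sigma\|_1\le\sqrt N\,\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F.$$

Write $\partial_l=\partial_{A_l}$ and $\Gamma=p_{\Sigma_0/R}$. Let $\partial^{\mathbf a}$ be a monomial of degree $|\mathbf a|$ in the $\partial_l$, $l\in\mathcal J$. Splitting the covariance equally among the derivatives and using (12) gives

$$\begin{aligned}\|\partial_l\Gamma\|_1&=O(RT/s),\\ \|\partial^{\mathbf a}\Gamma\|_1&\le\beta^{|\mathbf a|}&&(|\mathbf a|\le R_1),\\ \|\partial^{\mathbf a}p_{\Sigma_0}\|_1&\le\beta^{|\mathbf a|}&&(|\mathbf a|\le RR_1).\end{aligned}\tag{14}$$

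These bounds persist after convolution with any probability measure.

#### 4) The power of one private path

Fix distinct $w_1,\dots,w_q\in\mathcal W$, and put $\lambda=s/(16qn)=o(1)$. With $\delta_x$ the point mass at $x$, define

$$\chi=\sum_{r=1}^q(\delta_{w_r}-\delta_0),\qquad\pi=\delta_0+\lambda\chi.$$

By Lagrange interpolation, there is a signed measure $\alpha$ on $\{0,w_1,\dots,w_q\}$ such that

$$\int\phi\,d\alpha=\int\phi'\,d\pi\quad\text{for all polynomials $\phi$ of degree at most }q.$$

Its total mass is zero, and its atoms are bounded by a constant $C_0$.

The norm $\int e^x\,d|\cdot|(x)$ is submultiplicative under convolution, and $\pi-\delta_0$ is $o(1)$ in this norm. Hence $\pi$ has a convolution inverse, and $S=\alpha*\pi^{-1}$ satisfies $\int e^x\,d|S|=O(1)$. By the choice of $\alpha$, we have $\int e^{xz}\,dS(x)=z+O(z^{q+1})$. The Taylor polynomial of this function, of degree less than $R_1$, is therefore

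$$\widehat S(z)=z+\sum_{q<r<R_1}b_rz^r,\qquad\sum_r|b_r|=O(1).\tag{15}$$

For a signed measure $\mu$ on $[0,\infty)$, put $\mu[l]=\int p_{xA_l}\,d\mu(x)$. This map respects convolution and does not increase $\|\cdot\|_1$. Taylor's formula in $x$, together with (11) and (14), gives

$$\|S[l]*\Gamma-\widehat S(\partial_l)\Gamma\|_1=O(s^{-6R}),\qquad\|S[l]*\Gamma\|_1\le2\beta.\tag{16}$$

For $i\in\mathcal J$, define the polynomial

$$\Psi_i=\partial_i+\sum_{l\in\mathcal U}\nu^i_l\big(\widehat S(\partial_l)-\partial_l\big).$$

Combining (13) and (16), and using $T\beta^q=o(1)$, we get

$$\Big\|\sum_l\nu^i_lS[l]*\Gamma-\Psi_i\Gamma\Big\|_1\le s^{-5R},\qquad\Big\|\sum_l\nu^i_lS[l]*\Gamma\Big\|_1\le2\beta.\tag{17}$$

#### 5) A seminorm for simulation by private supports

Let $\mathcal Z$ be the set of $z\in\{0,w_1,\dots,w_q\}^{\mathcal U}$ with at most $s/5$ nonzero entries. For $\zeta:\mathcal Z\to\mathbb R$ and a real integrable function $f$, put

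$$p[\zeta]=\sum_{z\in\mathcal Z}\zeta(z)\,p_{\Sigma_1+\sum_lz_lA_l},\qquad\mathcal N(f)=\inf_\zeta\big\{\|\zeta\|_1+e^R\|f-p[\zeta]\|_1\big\}.$$

Then $\mathcal N$ is a seminorm, and $\mathcal N(f)\le e^R\|f\|_1$.

Products of measures below are convolutions. Let $e_k$ be the $k$-th elementary symmetric polynomial. Define

$$f_0=p_{\Sigma_1}*\prod_{l\in\mathcal U}\pi[l],\qquad F_k(\nu)=f_0*e_k\big((\nu_lS[l])_{l\in\mathcal U}\big).$$

**Lemma 6.** If $\nu$ is in the convex hull of $\{\pm\nu^i:i\in\mathcal J\}$ and $1\le k<R$, then

$$\mathcal N(F_k(\nu))\le3\Big(\frac{4eR}{k\rho}\Big)^k.$$

*Proof:* By convexity, $\nu$ satisfies the last three bounds in (13) and the second bound in (17). Put $\xi_l=C_0^2\nu_l^2/\lambda$. Then $\sum_l\xi_l=O(T^2/s)$ and $\max_l\xi_l=O(1/s)$. Define

$$\mu_l=t\nu_l\alpha+u\xi_l\chi,\qquad f(t,u)=p_{\Sigma_1}*\prod_l(\pi+\mu_l)[l].$$

Consider the region $|t|\le\rho$, $t^2\le u\le2\rho^2$. In this region,

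$$\sum_l\|\mu_l\|_1=O(\rho T+\rho^2T^2/s)=o(s),$$

$$\sum_l\|\mu_l\|_1^2=O(\rho^2/T^2+\rho^4T^2/s^2)=o(1).\tag{18}$$

The mass of $\pi+\mu_l$ at each $w_r$ is at least

$$\lambda-C_0|t\nu_l|+C_0^2t^2\nu_l^2/\lambda\ge0,$$

and its mass at zero is $1-o(1)$. It is therefore a probability measure.

Under the product of these measures, the expected number of nonzero powers is $s/16+o(s)$. By the Chernoff bound, $z\notin\mathcal Z$ has probability $e^{-\Omega(s)}$. Hence $\mathcal N(f(t,u))\le2$.

Let $\widetilde f(t,u)$ be the part of the polynomial $f(t,u)$ of total degree less than $R$. Apply Taylor's formula to $x\mapsto f(xt,xu)$ on $[0,1]$. Each $\pi+x\mu_l$ is a probability measure, and $p_{\Sigma_1}$ contains $R$ convolution factors $\Gamma$. Therefore

$$\|f(t,u)-\widetilde f(t,u)\|_1\le\sup_{0\le x\le1}\|e_R((Z_l)_l)\|_1,\qquad Z_l=\big(\mu_l*(\pi+x\mu_l)^{-1}\big)[l]*\Gamma.$$

The inverses have norm at most $2$. Thus $\|Z_l\|_1\le2\|\mu_l\|_1$, and replacing the inverse by $\pi^{-1}$ changes $Z_l$ by at most $4\|\mu_l\|_1^2$. Also, $\|\chi[l]*\Gamma\|_1=O(RT/s)$ by (14). Using (17), (18) and (11),

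$$\Big\|\sum_lZ_l\Big\|_1\le2\rho\beta+O\Big(\frac{\rho^2T^2}s\cdot\frac{RT}s\Big)+o(1)=o(R).$$

Newton's identities state that $\sum_ke_ky^k=\exp\big(\sum_{r\ge1}(-1)^{r-1}y^r\sum_lZ_l^r/r\big)$ as formal series. Take norms of the coefficients and evaluate the resulting majorant at $y=e^2$. By (18), the terms with $r\ge2$ contribute $o(1)$ to the exponent. Hence $\|e_R\|_1\le e^{-2R+o(R)}\le e^{-R}$. It follows that $\mathcal N(\widetilde f(t,u))\le3$ throughout the region.

Let $\ell$ be a real linear functional with $|\ell|\le\mathcal N$. The polynomial

$$\phi(t,t')=\ell\big(\widetilde f(t,t^2+t'^2)\big)$$

has degree at most $2R$ and is bounded by $3$ on $[-\rho,\rho]^2$.

Bernstein's growth inequality [15] states that a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^d$. This is at most $e^{d|z|}$. Applying it in each variable gives

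$$|\phi(t,\mathrm it)|\le3e^{4R|t|/\rho}\qquad(t\in\mathbb C).$$

Setting $t'=\mathrm it$ makes $u=0$. Since $\pi+t\nu_l\alpha=\pi*(\delta_0+t\nu_lS)$, the coefficient of $t^k$ in $\phi(t,\mathrm it)$ is $\ell(F_k(\nu))$. Cauchy's estimate on $|t|=k\rho/(4R)$ bounds it by $3(4eR/(k\rho))^k$. The Hahn–Banach theorem completes the proof. ∎

**Lemma 7.** For $1\le|\mathbf a|\le RR_1$, we have $\mathcal N(\partial^{\mathbf a}f_0)\le2\theta^{|\mathbf a|}$.

*Proof:* Let $\mathfrak m$ be the maximum of $\theta^{-|\mathbf a|}\mathcal N(\partial^{\mathbf a}f_0)$ over this finite range. For $|\mathbf a|\ge R$, (14) gives $\mathcal N(\partial^{\mathbf a}f_0)\le e^R\beta^{|\mathbf a|}\le\theta^{|\mathbf a|}$.

Now take $1\le k<R$ and $i_1,\dots,i_k\in\mathcal J$. Put

$$F=f_0*\sum_{l_1,\dots,l_k\text{ distinct}}\ \prod_{r=1}^k\nu^{i_r}_{l_r}S[l_r].$$

For independent random signs $\varepsilon_r$, polarization gives

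$$F=k^k\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_k\,F_k\Big(\frac1k\sum_r\varepsilon_r\nu^{i_r}\Big)\Big].$$

Hence Lemma 6 yields

$$\mathcal N(F)\le3(4eR/\rho)^k\le\theta^k/2.\tag{19}$$

Extract $k$ factors $\Gamma$ from $f_0$. Inclusion–exclusion over the permutations $g$ of $[k]$ gives

$$\sum_{l_1,\dots,l_k\text{ distinct}}\prod_r\nu^{i_r}_{l_r}S[l_r]*\Gamma=\sum_g\operatorname{sgn}(g)\prod_{\text{cycles }O\text{ of }g}\ \sum_l\Big(\prod_{r\in O}\nu^{i_r}_l\Big)(S[l]*\Gamma)^{|O|}.$$

Replace the factor of a singleton cycle $\{r\}$ by $\Psi_{i_r}\Gamma$. In every longer cycle, replace $S[l]*\Gamma$ by $\widehat S(\partial_l)\Gamma$. For these cycles, (13) gives $\sum_l\prod_{r\in O}|\nu^{i_r}_l|\le\kappa^{|O|-1}$.

By (16) and (17), each factor changes by at most $s^{-5R}$, and has norm at most $1$ before and after the change. The total error is at most $k!\,k\,s^{-5R}\le s^{-3R}$. Thus

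$$\big\|F-(\partial_{i_1}\cdots\partial_{i_k}+\Phi)f_0\big\|_1\le s^{-3R},\tag{20}$$

where $\Phi$ is a polynomial whose monomials have degrees between $1$ and $RR_1$.

Define the weighted size of a polynomial by giving a monomial of degree $d$ the weight $\theta^d$. This size is submultiplicative. By (15) and $\theta^q=1/s$, the polynomial of a cycle $O$ has weighted size at most $\kappa^{|O|-1}\theta_1^{|O|}$, where $\theta_1=\theta(1+O(T/s))$. Also,

$$\sum_g\kappa^{k-\#\text{cycles}(g)}=\prod_{r<k}(1+r\kappa)\le e^{\kappa R^2}.$$

The leading monomial $\partial_{i_1}\cdots\partial_{i_k}$ accounts for $\theta^k$ of the resulting bound. By (11), the weighted size of $\Phi$ is therefore at most

$$\theta^k\big[(1+O(T/s))^Re^{\kappa R^2}-1\big]\le\theta^k/2.$$

Since $e^Rs^{-3R}\le\theta^k/2$, (19) and (20) give

$$\mathcal N(\partial_{i_1}\cdots\partial_{i_k}f_0)\le\theta^k(1+\mathfrak m/2).$$

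Hence $\mathfrak m\le1+\mathfrak m/2$, so $\mathfrak m\le2$. ∎

#### 6) The two priors

Let $f^j$ be $f_0$ with path $j'$ deleted, and let $f^{j'}$ be $f_0$ with path $j$ deleted. While either path is being removed, the covariance remains at least $\Sigma_0$. Taylor's formula, (14) and Lemma 7 give

$$\mathcal N(f^j-f_0)\le\sum_{k=1}^{R-1}\frac{2\theta^k}{k!}+e^R\beta^R\le3\theta,$$

and likewise for $f^{j'}$. Hence there is $\zeta$ with

$$\|\zeta\|_1\le7\theta,\qquad\|f^j-f^{j'}-p[\zeta]\|_1\le7\theta e^{-R}.$$

Condition the pool powers in $f^j$ and $f^{j'}$ on belonging to $\mathcal Z$. This changes each law by $e^{-\Omega(s)}$. After conditioning, the positive measures

$$f^j+p[\zeta^-]\qquad\text{and}\qquad f^{j'}+p[\zeta^+]$$

have mass at least $1$ and differ by at most $e^{-R}$ in $\|\cdot\|_1$. Their normalized versions have total variation distance at most $e^{-R}$.

These are the feedback laws under two priors on one user's powers. Under the first prior, $\Omega_0\cup\{j\}$ is always present, and $j'$ is present with probability at most $7\theta$. Under the second, $j$ and $j'$ exchange roles. Every support has size at most $s_c+1+s/4+s/5\le s$.

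Draw the users independently, each from the prior of its own group. Background and pool indices occur in at most $\gamma K$ users. The profile is therefore valid unless the rare one of $j,j'$ occurs in more than $\gamma K$ users. This has probability at most $2^K(7\theta)^{\gamma K}$. For valid profiles, the common supports are $\Omega_0\cup\{j\}$ and $\Omega_0\cup\{j'\}$, respectively.

The overlap $\int\min$ of the two joint feedback laws is at least $(1-e^{-R})^K$. Every estimator thus has worst-case error at least

$$\tfrac12(1-e^{-R})^K-\big(2(7\theta)^\gamma\big)^K\ \ge\ \tfrac13(1-e^{-R})^K\ \ge\ \tfrac13\exp\big(-Ke^{-s^c}\big).$$

This proves Theorem 2. ∎

## References

[1] X. Rao and V. K. N. Lau, "Distributed compressive CSIT estimation and feedback for FDD multi-user massive MIMO systems," arXiv:1405.2786, 2014.

[2] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

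[3] D. Sundman, S. Chatterjee, and M. Skoglund, "Design and analysis of a greedy pursuit for distributed compressed sensing," arXiv:1403.6974.

[4] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, 2015.

[5] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," arXiv:1910.11266.

[6] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.

[7] L. Ramesh, C. R. Murthy, and H. Tyagi, "Multiple support recovery using very few measurements per sample," arXiv:2105.09855.

[8] S. Ganguly, "Lower bounds on frequency estimation of data streams," in *Proc. CSR*, 2008.

[9] Y. Li, V. Nakos, and D. P. Woodruff, "On low-risk heavy hitters and sparse recovery schemes," arXiv:1709.02919.

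[10] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, 2005.

[11] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

[12] Y. Wu and P. Yang, "Polynomial methods in statistical inference: Theory and practice," *Found. Trends Commun. Inf. Theory*, 2020.

[13] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," in *Proc. COLT*, 2019.

[14] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, 2008.

[15] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
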